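# Hypothesis testing and equilibrium with very unequal amounts of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite game is repeated with publicly observed actions. Each player holds a finite-memory model of her opponents, plays a smoothed best response to it, tests it against recent play, and draws a new model at random if it fails. Foster and Young (2003) proved that such players are near subgame perfect equilibrium most of the time, provided that the longest sample is less than quadratic in the shortest. We show that the true limit is exponential. Suppose that responses are sharp and test tolerances fine, both relative to the game, and that the tests err with probability $O(e^{-rs})$ on samples of size $s$. If the shortest sample has a large size $s$, the conclusion holds when the longest has size up to $e^{\lambda s}$, for any $\lambda<r$, and every player predicts well. For $\lambda>r$ it can fail, even in matching pennies. If sample sizes grow regularly and faster than $\log t$, and can be ranked up to constant factors, then almost surely play settles permanently near an equilibrium.

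*JEL classification:* C72; C73; C12

*Keywords:* Repeated game; Hypothesis test; Subgame perfect equilibrium; Time scales

## 1. Statement of the problem

People who are learning about one another seldom do so at the same pace. One player reconsiders her views after a short run of evidence, while another waits for a very long one. Suppose that nobody knows the others' payoffs and no timetable has been agreed. How different can their speeds be if they are to come near equilibrium in every finite game?

One strand of the literature obtains convergence in general games by letting the players share a procedure. In the calibrated dynamics of Kakade and Foster (2008) and Foster and Hart (2018), everyone responds to the same forecast. Noguchi (2015) obtains almost sure convergence to approximate equilibrium from a specially constructed profile of priors. Regret testing (Foster and Young, 2006; Germano and Lugosi, 2007) requires very little information, but its convergence proofs have the players revise at common dates.

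A second strand allows different clocks but restricts the game. Leslie and Collins (2003) separate the time scales of reinforcement learners and obtain convergence in particular classes of games. Yongacoglu, Arslan and Yüksel (2023) remove synchronization from a relative of regret testing in weakly acyclic stochastic games.

The third and closest strand is the hypothesis testing of Foster and Young (2003), which covers all finite games and lets each player have her own sample size. Later work has used the method to select among equilibria (Jindani, 2022; Wang and Wu, 2026). As far as we know, the original theorem remains the most general one on unequal samples. It assumes that the largest and smallest sample sizes, $s^*$ and $s_*$, are *comparable*, meaning that $s^*\le s_*^{\,p}$ for some $p<2$.

The exponent two is built into their argument, in which players test one at a time while the others wait. A player who starts tests at rate $1/s_*$ stays idle for $s^*$ periods with probability about $e^{-s^*/s_*}$. This must outweigh the probability $e^{-rs_*}$ of rejecting a correct model. Beyond the quadratic range the fast players cannot be kept waiting, and one has to follow what they do in the meantime.

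We do this here, for the same learning process. The quadratic bound is replaced by an exponential one, and we determine the best exponent.

## 2. Statement of the main result

A player's *model* attributes a strategy of memory $m$ to each opponent. Her *behavior* is a smoothed best response to that model, also of memory $m$. From time to time she observes $s_i$ periods of play and tests the model. The test has a *tolerance* $\tau_i$, and should reject models that are wrong by more than that amount. After a rejection she draws a new model, and she is *flexible* if no region of models is neglected.

Call a period *$\epsilon$-good* if at its beginning:

1. every player's model is within $\epsilon$ of her opponents' behavior;
2. the behavior profile is within $\epsilon$ of a subgame perfect equilibrium of memory $m$;
3. the behavior profile cannot change during the next $\lceil 1/\epsilon\rceil$ periods, whatever actions are taken.

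Our principal result, Theorem 2 below, is the following.

*Fix a finite game and $\epsilon>0$. Suppose that the players are flexible, that their responses are sufficiently sharp and their tolerances sufficiently fine, and that their tests err with probability $O(e^{-rs})$. Let $\lambda<r$. If $s_*$ is large and $s^*\le e^{\lambda s_*}$, then almost surely at least $1-\epsilon$ of all periods are $\epsilon$-good.*

This extends Theorem 2 of Foster and Young, their principal result. It also covers the players for whom prediction does not matter, whom they exclude from the prediction claim. Theorem 3 shows that the statement is false for $\lambda>r$.

The result follows from a finite-time bound, Theorem 1. This bound shows that the initial search wastes only $O(s^*)$ periods in expectation, with a constant independent of the sample sizes. The earlier argument gives a waiting time that is exponential in $s^*/s_*$. Theorem 1 also yields almost sure convergence when the samples grow (Theorem 4).

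Two limitations should be noted. As in Foster and Young's Theorem 2, the parameters may depend on the game; we do not extend their Theorem 1, whose parameters are uniform over payoffs. Also, our constants grow very rapidly with the number of players.

## 3. A simple example

Consider matching pennies with actions $0$ and $1$. Player 1 earns one if the actions match, player 2 earns one if they differ, and the loser earns zero. A model of memory zero is a number $b\in[0,1]$, the probability that the opponent plays $1$. The players use the logit responses of McKelvey and Palfrey (1995), playing $1$ with probabilities

$$
A_1(b)=\frac1{1+e^{(1-2b)/\sigma}},\qquad A_2(b)=\frac1{1+e^{(2b-1)/\sigma}} .
$$

An idle player $i$ begins a test with probability $1/s_i$ in each period. New models are drawn uniformly.

Fix a tolerance $\tau$, let $q=\lceil 24/\tau^2\rceil$, and choose $0<r\le 1/(4q)$. A sample of size $s$ is cut into $\lfloor s/q\rfloor$ blocks of length $q$. A block *fails* if the opponent's frequency of action $1$ in it differs from the model by more than $\tau/2$, and otherwise it *passes*. The model is rejected if more than half of the blocks fail. If not, it is still rejected with probability $e^{-rs}$. Apart from this last coin, the test is the majority construction of Foster and Young (2003, Section 5.2).

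By the Azuma–Hoeffding inequality, the frequency in a block differs from the average of its conditional probabilities by more than $\tau/4$ with probability at most $2e^{-q\tau^2/8}\le 1/10$. This has two consequences.

- If the opponent's behavior stays within $\tau/4$ of the model, each block fails with probability at most $1/10$.
- If it stays within $\tau/4$ of a point more than $\tau$ from the model, each block passes with probability at most $1/10$.

In either case the majority is misleading with probability at most $e^{-0.32\lfloor s/q\rfloor}$, which is less than $e^{-rs}$ for large $s$. Thus both kinds of error have probability at most $2e^{-rs}$ for large $s$.

Let $\sigma$ be small, let $\tau$ be small given $\sigma$, and let $s_2\ge s_1$ with $s_1$ large. Our results locate the transition in this example up to a constant factor. If $s_2/(s_1e^{rs_1})$ is small enough, play is near the equilibrium $(1/2,1/2)$ nearly all the time. If this ratio is at least $100$, play is far from equilibrium nearly all the time.

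## 4. Models and responses

The stage game $G$ has $n\ge2$ players, finite action sets $X_i$ with $|X_i|\ge2$, and payoffs in $[0,1]$. Player $i$ has a discount factor $\rho_i<1$. Let $X=\prod_iX_i$, fix a memory $m\ge0$, and fix an arbitrary initial history of length $m$.

The strategies of memory $m$ for player $i$ form the compact convex set $\mathcal A_i=\Delta(X_i)^{X^m}$. Her models form the set $\mathcal B_i=\prod_{j\ne i}\mathcal A_j$, and $b_i(j)$ denotes the part of the model $b_i$ that concerns player $j$. Distances $|\cdot|$ are in the maximum norm.

Let $g_i(a_i,b_i)$ be the largest loss in normalized discounted payoff, over all histories of length $m$, from playing $a_i$ rather than an optimal strategy against $b_i$. Playing against $b_i$ is a finite discounted Markov decision problem, so $g_i$ is continuous. The subgame perfect equilibria of memory $m$ form the nonempty set

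$$
\mathcal S=\{a:\ g_i(a_i,a_{-i})=0\text{ for all }i\}.
$$

A *$\sigma_i$-smoothed best response* is a continuous map $A_i:\mathcal B_i\to\mathcal A_i$ that gives every action positive probability and satisfies $g_i(A_i(b_i),b_i)\le\sigma_i$. By compactness, all of these probabilities are at least some $h>0$. A model profile $b$ induces the behavior profile $a(b)=(A_1(b_1),\dots,A_n(b_n))$. Player $i$'s *error* is

$$
e_i(b)=|b_i-a_{-i}(b)|.
$$

For each $\epsilon>0$ there is $\delta(\epsilon)\in(0,\epsilon]$, depending also on $G$, $m$ and the discount factors, such that

$$
\sigma_i\le\delta(\epsilon)\ \text{ and }\ e_i(b)\le\delta(\epsilon)\ \text{ for all } i\quad\Longrightarrow\quad \operatorname{dist}(a(b),\mathcal S)\le\epsilon. \tag{1}
$$

Otherwise, by compactness and the continuity of the $g_i$, some sequence of profiles more than $\epsilon$ from $\mathcal S$ would converge to a point of $\mathcal S$.

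Call player $i$ *passive* if $A_i$ is constant, and *active* otherwise. An active player can be wrong and surprising at the same time.

**Lemma 1.** *There is $\kappa>0$ such that, for every active player $k$, every $j\neq k$, every $v\in\mathcal A_j$ and all $y_1,\dots,y_n\in\mathcal A_k$, some model $w\in\mathcal B_k$ satisfies*

$$
|w(j)-v|\ge\kappa\qquad\text{and}\qquad |A_k(w)-y_l|\ge\kappa\quad(l=1,\dots,n).
$$

**Proof.** The range of $A_k$ is connected and is not a single point, so it is infinite. Hence the models $w$ with $A_k(w)\notin\{y_1,\dots,y_n\}$ form a nonempty open subset of $\mathcal B_k$. This set is not contained in the nowhere dense set $\{w:w(j)=v\}$. It follows that

$$
\max_w\ \min\bigl\{|w(j)-v|,\ |A_k(w)-y_1|,\dots,|A_k(w)-y_n|\bigr\}
$$

is positive. It is a continuous function of $(v,y_1,\dots,y_n)$ on a compact set, so it has a positive minimum. Take the least of these minima over $k$ and $j$, or $\kappa=1$ if nobody is active. □

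## 5. Hypothesis tests

### 5.1. Timing and revision

Each period has four parts:

1. Idle players may begin tests.
2. Actions are drawn independently from the current behaviors.
3. The tests that end in this period deliver their verdicts.
4. The players who rejected draw new models, which take effect in the next period.

Models change in no other way. The *past* includes all earlier private draws as well as the actions.

A test that player $i$ begins in period $t$ lasts $s_i(t)$ periods, where $s_i(\cdot)$ is nondecreasing. We assume that for some integer $L\ge1$:

- **(S1)** An idle player $i$ begins a test in period $t$ with probability at least $1/(Ls_i(t))$, given the past.
- **(S2)** $s_i(t+s_i(t))\le Ls_i(t)$ for all $i$ and $t$.
- **(S3)** The players can be numbered so that $s_i(t)\le Ls_j(t)$ for all $t$ whenever $i<j$.

With constant sample sizes, (S2) and (S3) hold automatically. Foster and Young's process is the case of constant sizes and starting probability $1/s_i$. We write $s^*(t)=\max_is_i(t)$.

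The players are *flexible* if, for each $\gamma>0$, there is $f(\gamma)>0$ such that a newly drawn model lies within $\gamma$ of any specified model with probability at least $f(\gamma)$, given the past.

### 5.2. Powerful tests

A verdict may depend on the model $b$ under test, on the tester's information when the test began, on the actions during the test, and on a fresh private randomization. The tester plays $A_i(b)$ throughout. Let $Y_i=\prod_{j\ne i}A_j(\mathcal B_j)$ be the set of behaviors that her opponents can display.

Following Foster and Young, call the tests *powerful with exponent $r>0$* if there is a constant $C$ such that, for every player $i$, sample size $s$, model $b$ and prior history:

- when the opponents play $b$, the test rejects with probability at most $Ce^{-rs}$;
- when they play a fixed $y\in Y_i$ with $|y-b|>\tau_i$, it accepts with probability at most $Ce^{-rs}$.

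A slow player's opponents may revise during her test, so we need bounds that allow for this. Let their behavior $y^t\in Y_i$ depend arbitrarily on the past, including any auxiliary randomness. Call the tests *reliable with margin $c$*, where $0<c\le\min_i\tau_i$, if there are numbers $\alpha_i(s)$ such that in every such environment, given the past at the start of the test:

- **(T1)** $P(\text{reject, and } |y^t-b|\le c\text{ throughout})\le\alpha_i(s)$.
- **(T2)** For every $y\in Y_i$ with $|y-b|>\tau_i$, $\;P(\text{accept, and } |y^t-y|\le c\text{ throughout})\le 1/2$.

A *false alarm* is a rejection at the end of a test during all of which the tester's error was at most $c$. The next lemma adapts the likelihood ratio argument in Foster and Young's Lemma 1.

**Lemma 2.** *Suppose that the tests are powerful with exponent $r$, and let $0<r'<r$. There is $c>0$ such that, for all sufficiently large $s$, they are reliable with margin $c$ and $\alpha_i(s)=e^{-r's}$.*

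**Proof.** Choose $c\le\min\{h/2,\tau_1,\dots,\tau_n\}$ with $2cn/h<r-r'$. Let $\bar y$ stand for $b$ in (T1) and for $y$ in (T2). Unless the event in question is empty, all probabilities in $\bar y$ are at least $h/2$.

In a period with $|y^t-\bar y|\le c$, each action profile is at most $(1+2c/h)^n$ times as likely as it is when the opponents play $\bar y$. Fix a sequence of $s$ action profiles and condition on the periods in turn. The probability that this sequence occurs, with $|y^t-\bar y|\le c$ throughout, is at most $e^{2cns/h}$ times its probability under $\bar y$.

Weight the sequences by the probability of the verdict in question and sum. Both events then have probability at most $Ce^{-(r-2cn/h)s}$. For large $s$ this is at most $e^{-r's}\le1/2$. □

**Lemma 3.** *Assume (S1), (S2), and (T2) for tests begun from period $t$ on. Suppose that in period $t$ player $i$ holds a model more than $\tau_i$ from some $y\in Y_i$. Given the past, with probability at least $p=1/(4L^3)$, within the $3L^2s_i(t)$ periods starting at $t$ either she rejects or her opponents' behavior differs from $y$ by more than $c$. This holds however new models are drawn.*

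**Proof.** Put $s=s_i(t)$. Any test already in progress ends before period $t+s$. Applying (S2) twice gives $s_i(t')\le L^2s$ for $t'\le t+2s$. By (S1), she therefore begins a new test before period $t+2s$ with probability at least

$$
1-\bigl(1-1/(L^3s)\bigr)^s\ge 1/(2L^3).
$$

This test ends before period $t+3L^2s$. Either she has already rejected when it begins, or it is a test of the original model and (T2) applies. □

## 6. Proof of the main result

Given a margin $c$, fix $\gamma\in(0,c/2]$ such that

$$
|b_j-b_j'|\le\gamma\quad\Longrightarrow\quad|A_j(b_j)-A_j(b_j')|\le c/2\qquad\text{for all }j, \tag{2}
$$

and put $\phi=f(\gamma)$. Call a period *inaccurate* if the error of some player $i$ exceeds $\tau_i$.

**Theorem 1.** *Suppose that the players use smoothed best responses, are flexible, and satisfy (S1)–(S3). Suppose that $\tau_i\le\kappa/2$ for all $i$, and that the tests begun from period $t_0$ on are reliable with margin $c$. Let $R$, $F$ and $I$ count the rejections, false alarms and inaccurate periods in $t_0,\dots,T$. There is a constant $K$, depending only on $n$, $L$ and $\phi$, such that, conditional on any past before $t_0$,*

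$$
ER\le K(1+EF),\qquad EI\le Ks^*(T)\,(1+EF). \tag{3}
$$

*If the sample sizes are constant, put*

$$
\Phi=s^*\sum_i\alpha_i(s_i)/s_i .
$$

*Then $EI\le K\bigl((n+1)s^*+\Phi\,(T-t_0+1)\bigr)$, and almost surely the upper long-run frequency of inaccurate periods is at most $K\Phi$.*

The quantity $\Phi$ bounds the rate of false alarms, with time measured in units of the longest test.

Here is the idea of the proof. A fast player will hold still for a long time if her model is correct. So while a slow player is testing, we place the faster ones at a fixed point of their own responses to the current behavior of the others. To release them afterwards, the slow player's next move must surprise them. He therefore moves twice, first to a model that produces distant behavior and then to his destination. The faster players must be rearranged before, between and after these moves, which gives a recursion like that of the Tower of Hanoi. Its length does not depend on the sample sizes. An unwanted rejection does no harm if the new model lands next to the old one.

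Using a deliberately wrong model to dislodge others is Foster and Young's idea. A related idea underlies the satisficing paths of Yongacoglu, Arslan, Pavel and Yüksel (2024). Landing next to the old model plays the role that inertia plays in Yongacoglu, Arslan and Yüksel (2023). The new ingredients are the recursion on speeds and the count of rejections that it permits.

Number the active players $1,\dots,\nu$ in the order given by (S3), so that low numbers are fast. Give the passive players the remaining numbers. At a model profile $z$, say that player $i$ is *right* if $e_i(z)=0$, and *wrong about $j$* if $|z_i(j)-A_j(z_j)|\ge\kappa$.

For any $z$ and $k$, some profile that agrees with $z$ above $k$ makes players $1,\dots,k$ right. To obtain one, hold the behaviors of the players above $k$ fixed, apply Brouwer's theorem to $(a_i)_{i\le k}\mapsto(A_i(a_{-i}))_{i\le k}$, and give each $i\le k$ the model $a_{-i}$.

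A *move* changes one active player's model. A move by $k$ is *admissible* if, just before it, $k$ is wrong about someone and all players $i<k$ are right.

**Lemma 4.** *Let $0\le k\le\nu$ and $j>k$. Suppose that players $1,\dots,k$ are all wrong about $j$ at $z$. Let $z'$ agree with $z$ above $k$ and make players $1,\dots,k$ right. Then $z'$ can be reached from $z$ by $3^k-1$ admissible moves of players $1,\dots,k$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$ there are five steps.

*Step 1.* The players below $k$ are wrong about $j$. By induction, move them to a profile at which they are right.

*Step 2.* Player $k$ is still wrong about $j$, so he has an admissible move. By Lemma 1 he can move to a model $w$ that is again wrong about $j$, with $A_k(w)$ at distance at least $\kappa$ from both $A_k(z_k)$ and $A_k(z_k')$.

*Step 3.* The players below $k$ expect $A_k(z_k)$, so they are now wrong about $k$. By induction, with $k$ in the role of $j$, move them to a profile at which they are right.

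*Step 4.* Player $k$ is wrong about $j$, and makes an admissible move to $z_k'$.

*Step 5.* The players below $k$ expect $A_k(w)$, so they are again wrong about $k$. By induction, move them to $z'$.

The number of moves is $3(3^{k-1}-1)+2=3^k-1$. □

We now return to the random process. A *disturbance* for an active player $k$ is a false alarm by anyone, or a rejection by an active player $j>k$. For a passive player it is a false alarm by anyone, or a rejection by any active player. Put

$$
N=4\cdot3^n\,nL^3,\qquad \eta=\phi^N p^{3^n}.
$$

**Lemma 5.** *Under the hypotheses of Theorem 1, suppose that player $k$ rejects in period $\theta\ge t_0$. Let $\theta'$ be the first period from $\theta$ on that contains a disturbance for $k$, with $\theta'=\infty$ if there is none. Conditional on the past through the verdicts of period $\theta$, the probability is at least $\eta$ that $k$ rejects at most $N$ times in $[\theta,\theta')$.*

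**Proof.** We may assume that $\theta'>\theta$.

Suppose first that $k$ is passive. His opponents' behavior is constant through period $\theta'$. With probability at least $\phi$ his new model is within $\gamma\le c$ of it. He then cannot reject again before $\theta'$, since that would be a false alarm.

Now let $k$ be active. We prove the stronger statement that, with probability at least $\eta$, players $1,\dots,k$ together reject at most $N$ times in $[\theta,\theta')$.

*The plan.* Let $z$ be the profile of models used in period $\theta$. Let $z^*$ agree with $z$ above $k$ and make players $1,\dots,k$ right. By Lemma 1, choose $w$ with $A_k(w)$ at distance at least $\kappa$ from $A_k(z^*_k)$ and from each $z_i(k)$, $i<k$.

The first *target* is $z$ with $z_k$ replaced by $w$. Further targets are obtained by the following moves.

1. The players below $k$ are wrong about $k$. By Lemma 4, admissible moves take them to a profile at which they are right.
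2. Player $k$ moves from $w$ to $z_k^*$. We call this the *free* move, since it need not be admissible.
3. The players below $k$ are again wrong about $k$. By Lemma 4, admissible moves lead to $z^*$.

There are $2\cdot3^{k-1}\le 3^n-1$ targets in all. The first is in force from period $\theta+1$. The target advances by one move at the end of any period in which the player due to make that move rejects. A *stage* is the run of periods spent at one target.

*The guided process.* Let $P$ be the conditional law of the actual process. Define $Q$ by changing only the draws of new models by players $1,\dots,k$ in $[\theta,\theta')$. Each such draw is conditioned to fall within $\gamma$ of the player's coordinate of the next period's target.

Under $Q$, in each period after $\theta$ and up to $\theta'$, players $1,\dots,k$ hold models within $\gamma$ of the target. The other active players hold exactly their target models. By (2), every behavior is within $c/2$ of the target behavior.

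Consequently, a player $i\le k$ who is right at the target has error at most $\gamma+c/2\le c$ throughout the stage. If she rejects on a test begun during that stage, it is a false alarm. So before $\theta'$ she rejects at most once in the stage, namely on a test begun earlier.

*Counting rejections.* In the stage that awaits the free move, the players below $k$ are right, and a single rejection by $k$ ends the stage. In the last stage, players $1,\dots,k$ are all right. Each of these two stages therefore contributes at most $n$ rejections, however long it lasts.

Consider a stage that begins in period $t\le\theta'$ and awaits an admissible move by player $i$. Call it *prompt* if, within $3L^2s_i(t)$ periods, it ends or a disturbance occurs. Let $y$ be the target behavior of $i$'s opponents. Her model is at distance at least $\kappa-\gamma$ from $y$, and this exceeds $\tau_i$ because $\gamma\le\kappa/4$. Their actual behavior stays within $c$ of $y$ until the stage ends or a disturbance occurs. By Lemma 3, the stage is prompt with conditional $Q$-probability at least $p$.

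In a prompt stage, before $\theta'$, player $i$ and the players below her reject at most once each. Consider a player $j$ with $i<j\le k$. By (S3) and monotonicity, each test that $j$ begins from period $t$ on lasts at least $s_i(t)/L$ periods. So $j$ completes at most $1+3L^3$ tests in the relevant periods. The stage therefore contributes at most $4nL^3$ rejections.

With $Q$-probability at least $p^{3^n}$, every such stage that is entered is prompt. Counting also the rejections in period $\theta$, the total is then at most $n+(3^n-1)4nL^3\le N$.

*Removing the guidance.* Let $\mathcal E_u$ be the event that players $1,\dots,k$ reject at most $N$ times in $[\theta,\theta')$ up to period $u$. On $\mathcal E_u$, at most $N$ draws have been conditioned by that date, each on an event of probability at least $\phi$. Hence

$$
P(\mathcal E_u)\ge\phi^NQ(\mathcal E_u)\ge\eta .
$$

The events $\mathcal E_u$ decrease with $u$, and letting $u\to\infty$ completes the proof. □

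**Proof of Theorem 1.** Let $R_k$ count the rejections by $k$, and $D_k$ the disturbances for $k$, in periods $t_0,\dots,T$. Divide $k$'s rejections from $t_0$ on into consecutive batches of $N+1$. Let $B$ be the number of batches begun by period $T$.

Call a batch *successful* if the event of Lemma 5 occurs for its first rejection. The expected number of successful batches among the first $B$ is at least $\eta\,EB$. A successful batch that is completed has a disturbance between its first and last dates, inclusive. The batches occupy disjoint intervals of time, and all but the last of the $B$ batches are completed by period $T$. Hence $\eta\,EB\le1+ED_k$, and so

$$
ER_k\le K_1(1+ED_k),\qquad K_1=(N+1)/\eta .
$$

List the players in the order $\nu,\nu-1,\dots,1$, followed by the passive players. Each player's disturbances are false alarms or rejections by players earlier in the list. Induction along the list gives

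$$
1+EF+ER\le(1+K_1)^n(1+EF).
$$

Next put $W=3L^2s^*(T)$. Suppose that period $t\le T-W$ is inaccurate, and apply Lemma 3 with $y$ the current behavior of the opponents of a player $i$ whose error exceeds $\tau_i$. Behavior changes only through rejections. So with probability at least $p$, someone rejects within the $W$ periods starting at $t$. Each rejection lies in at most $W$ such windows, whence

$$
p\,(EI-W)\le W\,ER .
$$

This proves (3).

With constant sample sizes, at most $n$ tests are in progress at $t_0$, and player $i$ conducts at most $(T-t_0+1)/s_i$ further complete tests. By (T1),

$$
EF\le n+(T-t_0+1)\,\Phi/s^* ,
$$

which gives the stated bound on $EI$.

That bound holds conditional on any past. Divide time into windows of a fixed length $H$, and apply the strong law for bounded martingale differences to the counts in successive windows. Almost surely, the upper frequency of inaccurate periods is at most $K(n+1)s^*/H+K\Phi$. Now let $H\to\infty$. □

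**Theorem 2.** *Fix a finite game, discount factors, a memory $m$, and $\epsilon>0$. Suppose that the players:*

- *use $\sigma_i$-smoothed best responses with $\sigma_i\le\delta(\epsilon)$;*
- *are flexible;*
- *use tests that are powerful with exponent $r$, with tolerances $\tau_i\le\min\{\delta(\epsilon),\kappa/2\}$.*

*Suppose that the sample sizes are constant and that (S1) holds with a given $L$. For each $\lambda\in(0,r)$ there is $s_0$ such that, whenever*

$$
s_*\ge s_0\qquad\text{and}\qquad s^*\le e^{\lambda s_*},
$$

*the lower long-run frequency of $\epsilon$-good periods is almost surely at least $1-\epsilon$.*

**Proof.** Choose $r'\in(\lambda,r)$, and take the margin $c$ from Lemma 2. This fixes $\phi$, and hence $K$, independently of the sample sizes. Since

$$
\Phi\le n\,e^{-(r'-\lambda)s_*},
$$

Theorem 1 shows that inaccurate periods have upper frequency at most $\epsilon/2$ when $s_*$ is large. By (1), every other period satisfies the first two conditions for being $\epsilon$-good.

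Let $H=\lceil1/\epsilon\rceil$ and take $s_*>H$. The third condition can fail only if a test already in progress is due to end within $H$ periods. Each test accounts for at most $H$ such periods, so their upper frequency is at most $nH/s_*$. This too is at most $\epsilon/2$ when $s_*$ is large. □

## 7. Sharpness of the bound

We return to the example of Section 3. Its tests are powerful with exponent $r$, and its only equilibrium of memory zero is $(1/2,1/2)$.

**Theorem 3.** *In that example let $\sigma\le10^{-3}$ and $\tau\le1/10$. If $s_1$ is sufficiently large and*

$$
s_2\ge100\,s_1e^{rs_1},
$$

*then almost surely player 2's behavior lies in $[0.4,0.6]$ with upper long-run frequency at most $3\sigma$. In particular, Theorem 2 is false for $\lambda>r$.*

The reason is that player 1 now revises many times during each of player 2's tests. Her model is usually accurate. Near equilibrium, however, her response magnifies its small fluctuations, so that no single model of her passes his test.

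**Proof.** We begin with an estimate that applies to either player. Let $s$ be her sample size, and consider a window of $T$ periods, conditional on the past. Let $U$ and $V$ be intervals of models, with lengths $|U|$ and $|V|$. Suppose that:

- every test of a model in $U$ rejects with conditional probability at least $\beta$;
- every test of a model in $V$ that is conducted within the window rejects with conditional probability at most $\beta'$.

**Claim 1.** *The expected number of periods in the window in which her model lies in $U$ is at most*

$$
\frac{3s}{\beta}\left[1+\frac{|U|}{|V|}\Bigl(1+\frac{\beta'T}{s}\Bigr)\right]. \tag{4}
$$

*Proof of Claim 1.* Let $D$ be the number of models drawn in the window. In expectation, $|V|\,ED$ of them fall in $V$. All of these, except possibly the last, are rejected by tests conducted within the window. There are at most $T/s$ such tests, so $|V|\,ED\le1+\beta'T/s$.

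Waiting for a test and conducting it takes at most $2s$ periods on average. A model in $U$, whether inherited or new, is therefore kept for at most $s+2s/\beta\le3s/\beta$ further periods on average. The expected number of models in $U$ that she holds is at most $1+|U|\,ED$. This gives (4). □

On $[0.3,0.7]$, the inverse of each response function has slope at most $\sigma/0.42\le2.5\sigma$ in absolute value. Hence

$$
J=A_2^{-1}([0.4,0.6])
$$

is an interval of length at most $\sigma/2$. It contains $1/2$, so it lies inside $[0.4,0.6]$.

**Claim 2.** *Every test by player 2 of a model $b_2\in J$ rejects with conditional probability at least $1/2$.*

*Proof of Claim 2.* During the test his behavior is a constant $y\in[0.4,0.6]$. Put

$$
U=A_1^{-1}([b_2-\tau,\,b_2+\tau]),\qquad V=[y-\tau/4,\,y+\tau/4],\qquad\beta=e^{-rs_1}.
$$

Then $|U|/|V|\le10\sigma$. Every test by player 1 rejects with probability at least $\beta$. By Section 3, her tests of models in $V$ within this window reject with probability at most $2\beta$.

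Apply (4) to player 1 with $T=s_2$. The expected fraction of player 2's test during which her model lies in $U$ is at most

$$
\frac{3s_1}{\beta s_2}(1+10\sigma)+60\sigma\le\frac1{10}.
$$

Player 2's sample has $M=\lfloor s_2/q\rfloor$ blocks. Call a block *clean* if player 1's model is outside $U$ at its start and none of her tests ends during it. When $s_1>q$, this is known at the start of the block. In a clean block her behavior is constant and more than $\tau$ from $b_2$, so the block passes with probability at most $1/10$.

In any other block, either one of her tests ends or her model lies in $U$ throughout. The expected number of passing blocks is therefore at most

$$
\frac M{10}+\Bigl(\frac{s_2}{s_1}+1\Bigr)+\frac{s_2}{10q},
$$

which is at most $M/4$ when $s_1$ is large. Acceptance requires at least $M/2$ passing blocks, so Markov's inequality proves the claim. □

Now apply (4) to player 2, with $U=J$, $V=[0,1]$, $\beta=1/2$ and $\beta'=1$. Conditional on any past, he spends at most $12s_2+3\sigma T$ of the next $T$ periods in $J$ on average. The martingale argument at the end of the proof of Theorem 1 bounds the upper frequency by $3\sigma$.

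Finally, if $\lambda>r$, then $\lceil100s_1e^{rs_1}\rceil\le e^{\lambda s_1}$ for large $s_1$. Since $\sigma$ and $\tau$ can be taken arbitrarily small, the conclusion of Theorem 2 fails for $\epsilon=1/10$. □

The estimates of Section 3 also show that these tests are reliable with margin $\tau/4$ and $\alpha_i(s)=2e^{-rs}$ for large $s$. For $s_2\ge s_1$ this gives $\Phi\le4s_2/(s_1e^{rs_1})$. When $\tau\le\kappa/2$, Theorem 1 therefore supplies the other half of the transition described there.

Theorem 3 concerns the class of powerful tests. It does not say that every individual test fails beyond the threshold.

## 8. Almost sure convergence

With samples of fixed size, false alarms can recur forever. Letting the samples grow is the usual way to make such errors summable. Theorem 1 shows that the players need not grow them at similar rates.

**Theorem 4.** *Let the responses, revisions and tests be as in Theorem 2. Suppose that the sample sizes satisfy (S1)–(S3) and that $s_i(t)/\log t\to\infty$ for every $i$. Then the expected total number of rejections is finite. Almost surely, from some period on, the models and behaviors are constant, every player's error is at most $\epsilon$, and the behavior profile is within $\epsilon$ of a subgame perfect equilibrium.*

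**Proof.** Fix $r'\in(0,r)$, and choose $t_0$ so that Lemma 2 applies to every test begun from $t_0$ on. For every $T$,

$$
EF\le n+\sum_i\sum_{t\ge t_0}e^{-r's_i(t)}<\infty .
$$

By (3) and monotone convergence, the expected total number of rejections is finite. Hence almost surely the models are eventually constant.

If a period $t\ge t_0$ is inaccurate, repeated use of Lemma 3 shows that another rejection follows with probability one. So almost surely the final models satisfy $e_i\le\tau_i\le\delta(\epsilon)$ for all $i$, and (1) applies. □

For example, one player may base her tests on about $(\log t)^2$ observations, a second on about $\sqrt t$, and a third on as many observations as the game has had periods. Under the conditions of Theorem 4, all three eventually stop revising, close to an equilibrium.

## References

Foster, D.P., Hart, S., 2018. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. Games Econ. Behav. 109, 271–293.

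Foster, D.P., Young, H.P., 2003. Learning, hypothesis testing, and Nash equilibrium. Games Econ. Behav. 45, 73–96.

Foster, D.P., Young, H.P., 2006. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. Theoretical Econ. 1, 341–367.

Germano, F., Lugosi, G., 2007. Global Nash convergence of Foster and Young's regret testing. Games Econ. Behav. 60, 135–154.

Jindani, S., 2022. Learning efficient equilibria in repeated games. J. Econ. Theory 205, 105551.

Kakade, S.M., Foster, D.P., 2008. Deterministic calibration and Nash equilibrium. J. Comput. System Sci. 74, 115–130.

Leslie, D.S., Collins, E.J., 2003. Convergent multiple-timescales reinforcement learning algorithms in normal form games. Ann. Appl. Probab. 13, 1231–1251.

McKelvey, R., Palfrey, T., 1995. Quantal response equilibria for normal form games. Games Econ. Behav. 10, 6–38.

Noguchi, Y., 2015. Bayesian learning, smooth approximate optimal behavior, and convergence to ε-Nash equilibrium. Econometrica 83, 353–373.

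Wang, H., Wu, M., 2026. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

Yongacoglu, B., Arslan, G., Pavel, L., Yüksel, S., 2024. Paths to equilibrium in games. arXiv:2403.18079.

Yongacoglu, B., Arslan, G., Yüksel, S., 2023. Unsynchronized decentralized Q-learning: two timescale analysis by persistence. arXiv:2308.03239.
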